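# Density Smoothness and the Minimax Label Complexity of Active Learning with Smooth Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pool-based active learning when the classification boundary is an $\alpha$th order smooth function of $d$ variables, the labels satisfy Tsybakov's condition with exponent $\kappa$, and the density of the data is comparable to a $\beta$th order smooth function that is allowed to vanish. We prove that the worst-case disagreement coefficient has order $\varepsilon^{-d/(d+\min\{\alpha,2\beta+2\})}$. We also prove that, up to logarithmic factors, the minimax label complexity is $\varepsilon^{-\Lambda}$, where

$$\Lambda=\max\left\{a,\ \frac{2\kappa-2+a}{\kappa},\ \frac{2\kappa-2+b}{\kappa+b}\right\},\qquad a=\frac d\alpha,\quad b=\frac d{2\beta+2}.$$

This holds for all $d\ge1$, $\alpha>0$, $\beta\ge0$ and $\kappa\ge1$. The third term describes a new regime, in which the number of labels is determined by the smoothness of the unlabeled distribution, and further smoothness of the boundary is useless. The rate is attained by an algorithm that knows neither $\beta$ nor $\kappa$ and keeps requesting labels only where the version space is thin. The upper bounds extend to smooth boundaries that are not graphs.

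**Keywords:** active learning, disagreement coefficient, minimax label complexity, smooth density, Tsybakov noise

## 1. Introduction

An active learner sees unlabeled data for free and chooses which labels to pay for. Most of its advantage over a passive learner comes from binary search. If the boundary is the graph of a smooth function and the data fill the space, one can search for the boundary along a few vertical lines and interpolate. The smoother the boundary, the fewer lines are needed.

Data need not fill the space. Suppose that they are uniform on a disc and the boundary is a straight line. The line may miss the disc, or it may cut off any one of $\varepsilon^{-1/3}$ disjoint caps of mass $\varepsilon$. There are no examples outside the disc to search with, so the caps have to be inspected one by one, although the boundary is as smooth as possible.

Wang (2011) gave a sufficient condition for active learning to help that does allow the density to vanish. If the boundary is $\alpha$th order smooth, and the density lies between two multiples of a function of the same smoothness, then the disagreement coefficient is $O(\varepsilon^{-d/(\alpha+d)})$. Consequently, active learning beats passive learning under Tsybakov's noise condition. This leaves two questions. Is the smoothness of the density a convenience of the proof, or does it govern the problem? And how many labels do smooth problems actually require?

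In this paper we answer both. We give the density its own order of smoothness $\beta$, where $\beta=0$ means only that it is bounded. We determine the worst-case disagreement coefficient up to constants, and the minimax label complexity up to logarithms, for all values of the parameters. The smoothness of the density determines the label complexity precisely when

$$(2-\kappa)\,\alpha>d+2\kappa(\beta+1). \tag{1}$$

For example, without noise the label complexity is $\varepsilon^{-d/\min\{\alpha,\;d+2\beta+2\}}$. By comparison, the minimax rate of passive learning does not depend on $\beta$. Our upper bounds need smoothness of the density only in the last coordinate. The distribution of the other $d$ coordinates is arbitrary.

### 1.1 Related Works

Castro and Nowak (2008) obtained the exponent $(2\kappa-2+a)/\kappa$ for the uniform marginal. Their upper bound uses membership queries and assumes that the noise behaves in the same way on every vertical line. Locatelli et al. (2018) made this rate adaptive, again with membership queries and a noise condition on every line. For the pool-based model and the ordinary Tsybakov condition, the best bound we know of is that of Wang (2011), which rests on results of Hanneke (2011) and Koltchinskii (2010). Section 3.4 gives a comparison.

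For VC classes, Hanneke and Yang (2015) studied distribution-free minimax rates and found a change of behavior at $\kappa=2$, which is also visible in (1). For smooth regression functions, as opposed to smooth boundaries, Locatelli et al. (2017) showed that nearly uniform and unrestricted marginals have different rates.

That caps obstruct the active learning of halfspaces goes back to Dasgupta (2004). For $\beta=0$ the cap exponent $d/(d+2)$ is familiar from random polytopes; see Bárány and Larman (1988) and, for all bounded densities, Brunel (2017). It also appears in Sharma (2026), for noiseless halfspaces under heavy-tailed marginals. We are not aware of earlier work that determines its dependence on the smoothness of the density, or how it combines with a nonparametric class or with noise.

We credit the techniques we borrow where they are used.

## 2. Background

The instance space is $\mathcal X=[0,1]^d\times[0,1]$, with points $z=(x,v)$. For $S\subset[0,1]^d$ we write $S^\uparrow=S\times[0,1]$. Let $\mathcal D$ be a distribution on $\mathcal X\times\{-1,1\}$ with marginal $P$. Put $\eta(z)=\Pr(Y=1\mid Z=z)$ and $\gamma=|2\eta-1|$.

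In the results on label complexity, the hypothesis space $\mathcal H$ contains a Bayes classifier $h^*$. The excess error of any classifier $h$ is then

$$\mathcal E(h)=er_{\mathcal D}(h)-er_{\mathcal D}(h^*)=\int_{\{h\ne h^*\}}\gamma\,dP .$$

The learner has an unlimited pool drawn i.i.d. from the unknown $P$. It may request the labels of at most $n$ pool points, and it may output any classifier.

For $V\subset\mathcal H$, let $DIS(V)$ be the set of points on which two members of $V$ disagree.

**Definition 1** (Hanneke, 2007) *Let $B(h^*,r)=\{h\in\mathcal H:P(h\neq h^*)\le r\}$. The disagreement coefficient is*
$$\theta(\varepsilon)=\sup_{r\ge\varepsilon}\frac{P(DIS(B(h^*,r)))}{r}.$$

**Definition 2** (Tsybakov, 2004) *$\mathcal D$ has noise exponent $\kappa\ge1$, with constant $c_0\in(0,1]$, if $P(\gamma<c_0u^{\kappa-1})\le u$ for all $u>0$.*

Up to the constant, this is the usual condition $P(\gamma\le t)=O(t^{1/(\kappa-1)})$. For $\kappa=1$ it says that $\gamma\ge c_0$, which includes the noiseless case.

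Consider boundaries of smoothness $\alpha>d$ and bounded densities, and let $a=d/\alpha$. Passive learning needs about $\varepsilon^{-(2\kappa-1+a)/\kappa}$ labels (Tsybakov, 2004). Disagreement-based active learning needs at most

$$\tilde O\left(\theta(\varepsilon^{1/\kappa})\,\varepsilon^{-(2\kappa-2+a)/\kappa}\right) \tag{2}$$

labels (Hanneke, 2011; Koltchinskii, 2010). A tilde hides logarithmic factors.

## 3. Main Results

Section 3.1 defines the problems. Sections 3.2 and 3.3 give matching bounds on the disagreement coefficient and on the label complexity, and Section 3.4 discusses them.

### 3.1 Smoothness

Let $\underline\alpha$ be the largest integer strictly below $\alpha>0$. Let $F_C^\alpha$ be the set of functions with

$$\|f\|_\alpha:=\max_{|\mathbf k|\le\underline\alpha}\sup_x|\partial^{\mathbf k}f(x)|+\max_{|\mathbf k|=\underline\alpha}\sup_{x\ne x'}\frac{|\partial^{\mathbf k}f(x)-\partial^{\mathbf k}f(x')|}{\|x-x'\|^{\alpha-\underline\alpha}}\le C .$$

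Let $F_C^0$ be the set of measurable functions bounded by $C$.

**Definition 3 (Smooth Boundaries)** *Fix $C\ge1$. Let $\mathcal F$ consist of the functions $f:[0,1]^d\to[0,1]$ in $F^\alpha_C$. Put $h_f(x,v)=1$ if $v\ge f(x)$, and $h_f(x,v)=-1$ otherwise. The hypothesis space is $\mathcal H_C^\alpha=\{h_f:f\in\mathcal F\}$. We also put $\mathcal H_C^\infty=\bigcap_\alpha\mathcal H_C^\alpha$.*

We identify $f$ with $h_f$, and write $f^*$ for the boundary of $h^*$.

**Definition 4 (Regular Marginals)** *Let $\beta\ge0$ and $L\ge1$. The marginal $P$ is $\beta$-regular if $P(dx,dv)=\lambda(dx)\,p_x(v)\,dv$ for some probability measure $\lambda$ on $[0,1]^d$, and for each $x$ there is a function $\tilde p_x\in F_L^\beta$ on $[0,1]$ with $\tilde p_x/L\le p_x\le\tilde p_x$.*

Every bounded density is $0$-regular, and the densities of Wang (2011) are $\alpha$-regular. An arbitrary distribution becomes $\beta$-regular when independent noise with a $\beta$th order smooth density is added to its last coordinate, provided it stays in $\mathcal X$.

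Throughout, $a=d/\alpha$ and $b=d/(2\beta+2)$. Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,\alpha,\beta,\kappa,C,L,c_0$.

The dyadic cubes of *level* $j$ partition $[0,1]^d$ and have side $2^{-j}$. Let $\mathcal P$ be the space of polynomials in $x$ of degree at most $\underline\alpha$, and let $D=\dim\mathcal P$. Let $g_Q\in\mathcal P$ denote the Taylor polynomial of $g$ at the center of the cube $Q$. Fix a constant $e_0\ge1$ such that

$$|g-g_Q|\le e_j:=e_02^{-j\alpha}\quad\text{on }Q$$

for every $g\in F^\alpha_{2C}$ and every cube $Q$ of level $j$.

### 3.2 Disagreement Coefficient

**Theorem 5** *Let the hypothesis space be $\mathcal H_C^\alpha$ and let $P$ be $\beta$-regular. For every $h^*\in\mathcal H^\alpha_C$ and $0<\varepsilon\le1$,*
$$\theta(\varepsilon)\lesssim\left(\frac1\varepsilon\right)^{\frac{d}{d+\min\{\alpha,\,2\beta+2\}}}.$$

Thus the bound of Wang (2011) already holds when $\beta\ge\alpha/2-1$. For $\alpha\le2$ it holds for every bounded density.

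The number $2\beta+2$ arises as follows. The region of disagreement is bounded by the envelope of a family of smooth functions. Such an envelope has, in general, only a one-sided bound on its second derivative. It can be approximated to within $e$ by $e^{-d/2}$ members of the family, each of which cuts off mass at most $r$. What remains is a layer of thickness $e$. A $\beta$th order smooth density gives this layer at most a constant times the mass of the layer beneath it, plus $O(e^{\beta+1})$. One then balances $re^{-d/2}$ against $e^{\beta+1}$.

For the label complexity we need a stronger statement. It should tolerate a small exceptional set, and it should improve where the version space is thin. For a cube $Q$ of level $k$ and $q\in\mathcal P$, define

$$\Gamma(Q,q)=\big\{(x,v)\in Q^\uparrow:\ 0\le v-f^*(x)<q(x)-e_k\ \text{ or }\ q(x)+e_k\le v-f^*(x)<0\big\}.$$

By the choice of $e_k$,

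$$\Gamma(Q,(f-f^*)_Q)\subset\{h_f\ne h^*\}\qquad\text{for all }f\in\mathcal F. \tag{3}$$

In the coordinates $(x,v-f^*(x))$, the sets $\Gamma(Q,q)$ are described by boundedly many polynomial inequalities of bounded degree. Hence, over all $Q$ and $q$, they form a class of VC dimension $O(1)$.

**Lemma 6** *Let $P$ be $\beta$-regular, $f^*\in V\subset\mathcal F$, $j\ge0$, $r>0$ and $0<u\le1$. Put $K=21\cdot2^\alpha$. Let $S\subset[0,1]^d$ and $E\subset\mathcal X$ be measurable sets such that*

1. *$|f-f^*|\le Ke_j$ on $S$ for all $f\in V$;*
2. *$P(\mathcal X\setminus E)\le2u$;*
3. *$P\big(\Gamma(Q,(f-f^*)_Q)\cap E\cap S^\uparrow\big)\le r$ for all $f\in V$ and all dyadic cubes $Q$.*

*Then*
$$P(DIS(V)\cap S^\uparrow)\lesssim u+r\left(u^{-a}+2^{jd(1-\alpha/2)}u^{-b}\right).$$

The lemma is proved in Section 4.

**Proof of Theorem 5** Let $r\le1$. Apply Lemma 6 with $V=B(h^*,r)$, $j=0$, $S=[0,1]^d$ and $E=\mathcal X$. Its third condition holds by (3). With $c=\max\{a,b\}$ and $u=r^{1/(1+c)}$ we obtain $P(DIS(V))/r\lesssim r^{-c/(1+c)}$, which is the claim. ■

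The next theorem shows that this bound is sharp. In the lower bounds we assume that $L$ exceeds a constant depending on $d$ and $\beta$.

**Theorem 7** *There is a $\beta$-regular marginal such that, for $f^*\equiv1/2$ and all small $\varepsilon$,*
$$\theta(\varepsilon)\gtrsim\left(\frac1\varepsilon\right)^{\frac{d}{d+\min\{\alpha,\,2\beta+2\}}}.$$

**Proof** Let $f_0\equiv1/2$. For each of $s=\alpha$ and $s=2\beta+2$ we construct a marginal with the following property. For every integer $k\ge1$ there are $M=k^d$ functions $f_i\in\mathcal F$ such that the sets $A_i=\{h_{f_i}\ne h_{f_0}\}$ are disjoint up to $P$-null sets, and

$$P(A_i)=\pi/M,\qquad \pi\asymp k^{-s}. \tag{4}$$

Taking the largest $k$ with $\pi/M\ge\varepsilon$ then gives $\theta(\varepsilon)\ge M\asymp\varepsilon^{-d/(d+s)}$.

*Bumps ($s=\alpha$).* This construction is standard. Let $P$ be uniform, and let $\varphi\ge0$ be a nonzero infinitely differentiable function supported inside $(0,1)^d$. For a small constant $c$, all the functions

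$$f_I(x)=\tfrac12+ck^{-\alpha}\sum_{i\in I}\varphi(kx-i),\qquad I\subset\{0,\dots,k-1\}^d,$$

belong to $\mathcal F$. The singletons $I$ give (4).

*Caps ($s=2\beta+2$).* Let $\zeta=1/(8d)$ and $\phi(x)=\frac12+\zeta\|x\|^2$. Let $P$ have density

$$p(x,v)=c_1\,(v-\phi(x))_+^\beta+c_2\,(\tfrac14-v)_+^\beta ,$$

where $t_+^0=\mathbb I[t>0]$ and each term has mass $1/2$. This density is itself $\beta$th order smooth. Let $x_1,\dots,x_M$ be the centers of the grid cubes of side $1/k$, and put

$$f_i(x)=\phi(x)+\zeta\left((2k)^{-2}-\|x-x_i\|^2\right).$$

The quadratic terms cancel, so $f_i$ is affine. It takes values in $[1/4,3/4]$, and $\|f_i\|_\alpha\le3/4+2\zeta d=1$ for every $\alpha$. Up to a null set, $A_i=\{\phi(x)<v<f_i(x)\}$. These caps lie over the disjoint balls $\|x-x_i\|<1/(2k)$, and

$$P(A_i)=\frac{c_1\zeta^{\beta+1}}{\beta+1}\int_{\mathbb R^d}\left((2k)^{-2}-\|x\|^2\right)_+^{\beta+1}dx\asymp k^{-d-2\beta-2}.\qquad■$$

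### 3.3 Label Complexity

Define

$$\Lambda=\max\left\{a,\ \frac{2\kappa-2+a}{\kappa},\ \frac{2\kappa-2+b}{\kappa+b}\right\}. \tag{5}$$

We call $\mathcal D$ a *smooth problem* if $P$ is $\beta$-regular, a Bayes classifier lies in $\mathcal H_C^\alpha$, and the noise exponent is $\kappa$. The next two theorems are our main result. They show that the minimax label complexity of smooth problems is $\tilde\Theta(\varepsilon^{-\Lambda})$.

**Theorem 8** *There is a constant $A$ with the following property. Let $0<\varepsilon,\delta\le1/2$ and $n\ge2$ satisfy*
$$n\ge A\,\varepsilon^{-\Lambda}\log^6(n/\delta).$$
*On every smooth problem, Algorithm 1 below requests at most $n$ labels, and with probability at least $1-\delta$ it returns $\hat h$ with $\mathcal E(\hat h)\le A\,\varepsilon\log(1/\varepsilon)$. The algorithm is given only $n$, $\delta$ and $\mathcal H^\alpha_C$.*

**Theorem 9** *There is a constant $c>0$ with the following property. For all small $\varepsilon$ and every learner that requests at most $c\,\varepsilon^{-\Lambda}$ labels, there is a smooth problem on which $\mathcal E(\hat h)>\varepsilon$ with probability at least $1/4$. This is so even if the learner knows $P$.*

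**Proof of Theorem 9** Take either construction from the proof of Theorem 7. Set $\gamma=t$ on $\bigcup_iA_i$ and $\gamma=1$ elsewhere. If $\pi^{\kappa-1}\le t\le1$, then Definition 2 holds for every $c_0\le1$. Let $N_i$ be the number of labels requested in $A_i$.

Suppose that two such problems differ only in the sign of the Bayes classifier on $A_i$. Then the laws of the learner's output satisfy

$$\mathrm{TV}\le2t\sqrt{\mathbb EN_i}, \tag{6}$$

where the expectation is under either problem. For $t\le1/2$, each label from $A_i$ contributes at most $3t^2$ to the Kullback–Leibler divergence, and (6) follows from Pinsker's inequality. For $t>1/2$, the two executions can be coupled until the first request in $A_i$, so $\mathrm{TV}\le\Pr(N_i\ge1)\le\sqrt{\mathbb EN_i}$.

From now on let $n\le M/(64t^2)$. By concavity, the average over $i$ of the right side of (6), under any one problem, is at most $1/4$.

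*Caps.* Let $\Pr_i$ refer to the problem with boundary $f_i$, for $0\le i\le M$. Let $G_i$ be the event that $A_i$ is the only cap on more than half of whose mass $\hat h=-1$. These events are disjoint. Under $\Pr_i$, the inequality $\mathcal E(\hat h)<t\pi/(2M)$ implies $G_i$. For $M\ge4$,

$$\frac1M\sum_{i=1}^M\Pr\nolimits_i(G_i)\le\frac1M\sum_{i=1}^M\Pr\nolimits_0(G_i)+\frac14\le\frac12 .$$

Take $t=\pi^{\kappa-1}$ and the largest $k$ with $t\pi/(2M)>\varepsilon$. Since $M\asymp\pi^{-b}$, we have $\varepsilon\asymp\pi^{\kappa+b}$ and $M/t^2\asymp\pi^{-(2\kappa-2+b)}$. This gives the third term of (5).

*Bumps.* The first two terms follow from Assouad's method and are essentially due to Castro and Nowak (2008). Choose $I$ uniformly at random and let the boundary be $f_I$. Guess that $i\in I$ when $\hat h=-1$ on more than half of $A_i$. By (6), the expected fraction of wrong guesses is at least $\frac12(1-\frac14)=\frac38$. So the fraction exceeds $1/8$ with probability at least $1/4$, and then $\mathcal E(\hat h)>t\pi/16$. Here $M\asymp\pi^{-a}$. The choices $t=1$ and $t=\pi^{\kappa-1}$ give the two terms. ■

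The cap construction uses affine boundaries, and each class has probability close to $1/2$. Applying Theorem 8 with $\alpha$ large, we obtain the following.

**Corollary 10** *Let $\kappa<2$. Over $\beta$-regular marginals, the minimax label complexity of $\mathcal H_C^\infty$ is $\tilde\Theta(\varepsilon^{-(2\kappa-2+b)/(\kappa+b)})$. The same is true of the subclass of linear separators in $\mathcal H_C^\infty$.*

#### 3.3.1 The Algorithm

We first explain the design informally. In the noiseless case a nonparametric class forces the learner to look at about $\varepsilon^{-1-a}$ unlabeled points. A learner that requests every label in the region of disagreement (Cohn et al., 1994) then inspects caps of mass $\varepsilon^{1+a}$, which is too expensive. As in Zhang and Chaudhuri (2014), we query only part of that region.

Our rule is to *stop querying where the version space stays wide*. There, the midpoint of the version space is determined by few examples, so it already generalizes. Where the version space is thin there is little room for caps. This is the meaning of the factor $2^{jd(1-\alpha/2)}$ in Lemma 6.

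To remove noise we request several labels from a tiny cell and use a sequential test with early stopping, following Kääriäinen (2006) and Hanneke and Yang (2015). We draw the stopping threshold uniformly at random. A point then reveals its Bayes label with probability at least about $\gamma$, which is its weight in the excess error.

The parameters are

$$J=\left\lceil\frac{\log_2n}{d}\right\rceil,\quad N=\lceil n^{2+\alpha/d}\rceil,\quad\mathcal T=\{2^{-i}:0\le i\le\log_2N\},$$
$$R=(J+1)|\mathcal T|,\qquad\xi=\min\left\{\frac{e_J}2,\frac{\delta}{nRN}\right\}.$$

Partition $\mathcal X$ into *cells*. These are the cubes of the coarsest dyadic grid of side at most $\xi$ such that every $f\in\mathcal F$ oscillates by at most $\xi$ over the base of a cell. Let $(\bar x,\bar v)$ be the center of the cell containing $z=(x,v)$.

The subroutine $\mathrm{TEST}(z,t)$ requests the labels of fresh pool points in the cell of $z$, one at a time. Let $\bar Y_k$ be the mean of the first $k$ labels, and let $c_k=\sqrt{2k^{-1}\log(32k^2RN/\delta)}$. If $|\bar Y_k|>c_k$, it returns the sign of $\bar Y_k$. Otherwise it returns "?" if $2c_k<t$, and continues if not.

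For $W\subset\mathcal F$, let $\mathrm{wid}_W(x)$ and $\mathrm{mid}_W(x)$ be the length and the midpoint of the interval $[\inf_{f\in W}f(\bar x),\sup_{f\in W}f(\bar x)]$. Put $H_W(z)=1$ if $\bar v\ge\mathrm{mid}_W(x)$, and $H_W(z)=-1$ otherwise. All three functions are constant on cells.

```
Input: budget n, confidence δ, class F
Initially: W ← F, S_0 ← [0,1]^d
for j = 0,1,...,J do                                    (stage j)
    List ← ∅
    for each τ in T do                                  (one run)
        Draw fresh pool points z_1,...,z_N
        Draw t_1,...,t_N i.i.d. uniform on [0,1];  V ← W
        for i = 1,...,N such that x_i ∈ S_j and t_i ≥ τ do
            if z_i ∈ DIS(V) then y_i ← TEST(z_i,t_i)
            else y_i ← the label that V gives to z_i
            if y_i ≠ ? then
                Add (z_i,y_i) to List;  V ← {f ∈ V : h_f(z_i) = y_i}
        end
        (End the run early if it is about to exceed n/R labels.)
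    end
    while some (z,y) in List has wid_W(x) > 20 e_j and H_W(z) ≠ y do
        W ← {f ∈ W : h_f(z) = y}                        (an update)
    end
    Set ĥ equal to H_W on S_j × [0,1]
    S_{j+1} ← {x ∈ S_j : wid_W(x) ≤ 20 e_j}
end
Return ĥ.  (If W ever becomes empty, return a constant classifier.)
```
**Algorithm 1:** Querying where the version space is thin

There are $R$ runs, so at most $n$ labels are requested. The expected wait for a second point in the cell of a random point is at most the number of cells. Hence the expected number of unlabeled points used is polynomial in $n/\delta$. Theorem 8 is proved in Section 5.

### 3.4 Discussion

In the setting of Wang (2011) we have $\beta=\alpha>d$, and (5) reduces to $\Lambda=(2\kappa-2+a)/\kappa$. The bound obtained there from (2) is larger by the factor $\varepsilon^{-d/(\kappa(\alpha+d))}$. That paper attributes the smaller bound of Castro and Nowak (2008) to their assumption of uniform noise along vertical lines. Theorem 8 shows that neither this assumption nor membership queries are needed for their rate.

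The third term of (5) exceeds the other two exactly when (1) holds. In that range the exponent does not depend on $\alpha$, and it decreases strictly with $\beta$. In particular, the polylogarithmic disagreement coefficient that Wang (2011) proved for $\mathcal H_C^\infty$ assumes a density bounded from below. The cap construction shows that no finite order of smoothness of the density can replace this assumption.

The two quantities change regime at different places. Let $\kappa=1$. The worst-case disagreement coefficient stops improving at $\alpha=2\beta+2$, whereas the label complexity keeps improving until $\alpha=d+2\beta+2$. Up to logarithms, the label complexity is then the *sum* of the entropy $\varepsilon^{-a}$ and the worst-case disagreement coefficient, while (2) gives their product.

## 4. Proof of Lemma 6: Envelopes of Smooth Functions

We need three auxiliary lemmas. The first is the only place where the smoothness of the density is used.

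**Lemma 11** *Let $P$ be $\beta$-regular, and let $I\subset I'\subset[0,1]$ be intervals with $|I'|\lesssim|I|$. Then $\int_{I'}p_x\lesssim\int_Ip_x+|I'|^{\beta+1}$ for every $x$.*

**Proof** For $\beta=0$ use $p_x\le L$. For $\beta>0$ there is a polynomial $q$ of degree at most $\underline\beta$ with $|\tilde p_x-q|\le L|I'|^\beta$ on $I'$. Rescale $I$ to unit length. Since all norms on a finite-dimensional space are equivalent, $\int_{I'}|q|\lesssim\int_I|q|$. Now use $\tilde p_x/L\le p_x\le\tilde p_x$. ■

The other two lemmas use a classical property of Fekete points, also known as barycentric spanners (Awerbuch and Kleinberg, 2008). For each nonempty compact $T\subset\mathbb R^d$ there are $m\le D$ points $x_1,\dots,x_m\in T$ and polynomials $\psi_1,\dots,\psi_m\in\mathcal P$ such that

$$|\psi_i|\le1\quad\text{and}\quad q=\sum_{i=1}^mq(x_i)\psi_i\quad\text{on }T,\ \text{for all }q\in\mathcal P. \tag{7}$$

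To see this, take a basis $(q_l)$ of $\mathcal P$ restricted to $T$, choose the points to maximize $|\det(q_l(x_i))|$, and apply Cramer's rule.

**Lemma 12** *Let $\omega$ be a finite measure on $X\subset[0,1]^d$, and let $t,r>0$. Suppose that for every $x\in X$ there is $q\in\mathcal P$ with $|q(x)|>Dt$ and $\omega(|q|>t)\le r$. Then $\omega(X)\le4Dr$.*

**Proof** Assume $\omega(X)>0$, and draw $k=\lfloor\omega(X)/(2r)\rfloor+1$ independent points from $\omega/\omega(X)$. Call one of them *exposed* if some $q\in\mathcal P$ has $|q|>Dt$ there and $|q|\le t$ at the other $k-1$ points. Each point is exposed with probability at least $1-(k-1)r/\omega(X)\ge1/2$. By (7), applied to the sample, at most $D$ points are exposed. Hence $k\le2D$. ■

The third lemma approximates an envelope by few members of the family. The difficulty is that the set $S$ may be very degenerate, so functions that are small on $S$ need not have small derivatives. We overcome this with the following theorem (Gromov, 1987; see Burguet, 2008, and Binyamini and Novikov, 2021, for complete proofs).

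**Theorem 13 (Yomdin–Gromov)** *Let $Z\subset[0,1]^m$ be a semialgebraic set of dimension at most $d$, defined by polynomials whose degrees sum to at most $B$. Then $Z$ is covered by the images of $C^2$ maps $(0,1)^d\to Z$ whose partial derivatives of orders one and two are bounded by $1$. The number of maps is bounded in terms of $m$, $d$ and $B$ alone.*

The bound does not depend on the coefficients of the polynomials.

**Lemma 14** *Let $\mathcal G\subset F^\alpha_{2C}$ be nonempty, with $|g|\le Ke_j$ on $S$ for all $g\in\mathcal G$. Let $U=\sup_{g\in\mathcal G}g$ and $k\ge j$. There is a list of pairs $(Q,g)$, with $Q$ a cube of level $k$ and $g\in\mathcal G$, such that every $x\in S$ satisfies $x\in Q$ and $g(x)\ge U(x)-e_k$ for some pair. Its length is $O(2^{kd})$ if $\alpha\le2$, and $O(2^{jd}\,2^{(k-j)\alpha d/2})$ if $\alpha>2$.*

**Proof** *Step 1.* This step is a version of Dudley's (1974) approximation of convex bodies. Consider a uniformly bounded family of functions $G$ on the open or closed unit cube, whose gradients are bounded by $B$ and are $B$-Lipschitz. Let $0<\sigma\le1$. We claim that the cube can be partitioned into $O(\sigma^{-d})$ sets of diameter at most $3\sigma$, on each of which a single member of the family is within $3B\sigma^2$ of the supremum.

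The functions $G(s)/B+\|s\|^2/2$ are convex. Let $\Psi$ be their supremum. For each $s$ choose one of them, $\Psi_s$, with $\Psi_s(s)\ge\Psi(s)-\sigma^2$, and let $n_s=\nabla\Psi_s(s)$. For all $s,s'$,

$$\Psi(s')\ge\Psi_s(s')\ge\Psi(s)-\sigma^2+\langle n_s,s'-s\rangle. \tag{8}$$

Put $\Delta=\langle n_{s'}-n_s,s'-s\rangle$. Combining (8) with the same inequality for $s$ and $s'$ exchanged gives

$$\Psi_{s'}(s)\ge\Psi(s)-2\sigma^2-\Delta .$$

In particular $\Delta\ge-2\sigma^2$.

The vectors $s+n_s$ lie in a bounded set. Divide it into $O(\sigma^{-d})$ pieces of diameter at most $\sigma$, and group the points $s$ accordingly. If $s,s'$ are in one group, then $\|(s'-s)+(n_{s'}-n_s)\|\le\sigma$. It follows that $\Delta\le\sigma^2/4$ and $\|s'-s\|^2\le\sigma^2-2\Delta\le5\sigma^2$. So $\Psi_{s'}\ge\Psi-3\sigma^2$ on the group of $s'$, which proves the claim.

*Step 2: $\alpha\le2$.* Extend each $g$ to $\mathbb R^d$ with comparable norm (Stein, 1970, Chapter VI), and convolve it with an even smooth probability kernel of radius $\sigma$. This changes $g$ by $O(\sigma^\alpha)$, and the resulting family satisfies the hypothesis of Step 1 with $B=O(\sigma^{\alpha-2})$. Take $\sigma=c2^{-k}$ with $c$ small. The total error is at most $e_k$, and each of the $O(2^{kd})$ sets meets $O(1)$ cubes of level $k$.

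*Step 3: $\alpha>2$.* Fix a cube $Q'$ of level $j$ that meets $S$. Rescale it to the unit cube and divide all functions by $e_j$. Let $T$ be the closure of the image of $S\cap Q'$. Each $g\in\mathcal G$ becomes $q_g+\rho_g$. Here $q_g\in\mathcal P$, and the Taylor remainder $\rho_g$ is bounded by $1$ and has first and second derivatives of size $O(1)$. Also $|q_g|\le K+1$ on $T$.

With $x_i$ and $\psi_i$ as in (7), let

$$Z=\big\{(x,\psi_1(x),\dots,\psi_m(x)):\ x\in[0,1]^d,\ |\psi_i(x)|\le1\text{ for all }i\big\}.$$

Apply Theorem 13 after rescaling $[-1,1]$ to $[0,1]$. Then $Z$ is covered by $O(1)$ maps $\chi=(\chi_0,\chi_1,\dots,\chi_m)$ with bounded first and second derivatives, where $\chi_0$ is the $x$-component. For each map, put

$$G_g(s)=\sum_{i=1}^mq_g(x_i)\chi_i(s)+\rho_g(\chi_0(s)),\qquad s\in(0,1)^d.$$

These functions satisfy the hypothesis of Step 1 with $B=O(1)$. Whenever $\chi_0(s)\in T$, (7) gives $G_g(s)=(q_g+\rho_g)(\chi_0(s))$ for every $g$. Every point of $T$ arises in this way for one of the maps.

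Apply Step 1 with $\sigma=c2^{-(k-j)\alpha/2}$, where $c\le1$ is so small that $3B\sigma^2\le e_k/e_j$. Since $\sigma\le2^{-(k-j)}$, the image under $\chi_0$ of each set of the partition meets $O(1)$ of the rescaled cubes of level $k$. This gives $O(2^{(k-j)\alpha d/2})$ pairs for each of the $2^{jd}$ cubes $Q'$. ■

**Proof of Lemma 6** If $2^{-j\alpha}\le u$, the lemma follows from its first condition and $p_x\le L$. So assume $2^{jd}<u^{-a}$. By symmetry it suffices to bound the part of $DIS(V)$ above the graph of $f^*$.

Let $\mathcal G=\{f-f^*:f\in V\}$ and $U=\sup_{g\in\mathcal G}g$. The function $U$ is continuous and $0\le U\le1-f^*$. For an interval $I$, let $P_x(I)$ be the integral of $p_x$ over $f^*(x)+I$, and let $\mu_x(I)$ be the part of that integral coming from $E$. Let $\nu_x=\int p_x(v)\,\mathbb I[(x,v)\notin E]\,dv$, so that $\int\nu_x\,d\lambda\le2u$. We must bound $\int_SP_x([0,U(x)])\,d\lambda$.

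Let $k\ge j$ be the least integer with $2^{-k\alpha}\le u^{1/(\beta+1)}$. Consider intervals $I\subset I'$ with $f^*(x)+I'\subset[0,1]$, $|I'|\lesssim|I|$ and $|I'|\lesssim e_k$. Lemma 11 gives

$$P_x(I')\lesssim\mu_x(I)+\nu_x+u. \tag{9}$$

We divide the points $x\in S$ into two cases.

*Case I: $U(x)\ge6e_k$.* Apply (9) with $I'=[U-6e_k,U]$ and $I=[U-6e_k,U-3e_k]$. We get

$$P_x([0,U])\lesssim\mu_x([0,U-3e_k])+\nu_x+u .$$

Take the list of Lemma 14. For some pair $(Q,g)$ in it we have $x\in Q$ and $g_Q(x)-e_k\ge U(x)-3e_k$. So the segment over $x$ with relative heights in $[0,U-3e_k)$ lies in $\Gamma(Q,g_Q)$. Case I therefore contributes $O(u)$, plus $O(r)$ for each pair in the list.

If $k=j$, the list has length $O(2^{jd})=O(u^{-a})$. If $k>j$, then $2^{k\alpha}\lesssim u^{-1/(\beta+1)}$. The length is then $O(u^{-a})$ for $\alpha\le2$, and $O(2^{jd(1-\alpha/2)}u^{-b})$ for $\alpha>2$.

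*Case II: $U(x)<6e_k$.* The points with $U(x)\le u$ contribute at most $Lu$. Partition the others into sets $X_l$, $l\ge1$, according to

$$(2D+1)e_l<U(x)\le(2D+1)e_{l-1}.$$

Only levels with $2^{ld}\lesssim u^{-a}$ occur. For $x\in X_l$ define

$$\omega(x)=\begin{cases}\min\{\mu_x([0,e_l]),\ \mu_x([-e_l,0])\}&\text{if }f^*(x)\ge e_l,\\ \mu_x([0,e_l])&\text{otherwise.}\end{cases}$$

Apply (9) to $[0,e_l]\subset[0,U]$ and, if $f^*(x)\ge e_l$, also to $[-e_l,0]\subset[-e_l,U]$. This gives $P_x([0,U])\lesssim\omega(x)+\nu_x+u$.

Fix a cube $Q$ of level $l$ and $g\in\mathcal G$, and let $x\in X_l\cap Q$. If $g_Q(x)>2e_l$, the segment $[0,e_l]$ over $x$ lies in $\Gamma(Q,g_Q)$. If $g_Q(x)<-2e_l$, then $f^*(x)\ge-g(x)>e_l$, and the segment $[-e_l,0)$ lies in $\Gamma(Q,g_Q)$. The third condition of the lemma thus gives

$$\int_{X_l\cap Q\cap\{|g_Q|>2e_l\}}\omega\,d\lambda\le r .$$

On the other hand, for each $x\in X_l\cap Q$ some $g\in\mathcal G$ has $g_Q(x)>2De_l$. Lemma 12 with $t=2e_l$ yields $\int_{X_l\cap Q}\omega\,d\lambda\le4Dr$. Summing over the $2^{ld}$ cubes and then over $l$, Case II contributes $O(u+ru^{-a})$. ■

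## 5. Proof of Theorem 8

Write $\ell=\log(n/\delta)$ and $w=\varepsilon^{1/\kappa}$. Then $R\lesssim\ell^2$ and $\log(RN/\delta)\lesssim\ell$. Hidden constants do not depend on $A$, which we take large. The hypothesis on $n$ implies that $n$ is large and that $\varepsilon^{-a}\le n$.

### 5.1 The Labels Are Correct

Call a cell *pure* if $h^*$ is constant on it. The other cells lie within vertical distance $2\xi$ of the graph of $f^*$, so their total mass is at most $4L\xi$. With probability at least $1-\delta/8$, all $RN$ points $z_i$ drawn in the runs lie in pure cells.

Let $\bar\gamma(z)$ be the $P$-average of $\gamma$ over the cell of $z$. If $\bar\gamma<t/2$ on a cell, then $\gamma<t$ on at least half of its mass. Hence

$$P\left(\bar\gamma<c_0u^{\kappa-1}/2\right)\le2u\qquad\text{for all }u>0. \tag{10}$$

A random label from a pure cell has mean $h^*\bar\gamma$. Attach to each $z_i$, in advance, the sequence of labels that its test would read. By Hoeffding's inequality, outside an event of probability $\delta/8$, every $\bar Y_k$ of every test is within $c_k$ of its mean.

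We work on these two events. For $t_i\ge1/N$, the call $\mathrm{TEST}(z_i,t_i)$ then has three properties:

- it returns $h^*(z_i)$ or "?";
- it returns $h^*(z_i)$ if $t_i\le\bar\gamma(z_i)$;
- it uses $O(\ell\max\{\bar\gamma(z_i),t_i\}^{-2})$ labels.

By induction, $f^*\in V$ and $f^*\in W$ at all times, and every listed label agrees with $h^*$.

From the start of stage $j$ onward,

$$|f-f^*|\le Ke_j\quad\text{on }S_j,\ \text{for all }f\in W. \tag{11}$$

For $j=0$ this is trivial. For $j\ge1$ it follows from $\mathrm{wid}_W\le20e_{j-1}$ on $S_j$ and $2\xi\le e_j$.

**Lemma 15** *Stage $j$ makes at most $K_j$ updates, for a fixed integer $K_j=O((j+1)2^{jd})$.*

**Proof** We use a volume argument of the kind found in contextual search (Cohen et al., 2020). Fix a cube $Q$ of level $j$, and let

$$\mathcal K=\{q\in\mathcal P:\ \sup\nolimits_Q|q-f|\le2e_j\text{ for some }f\in W\}.$$

This set is convex because $W$ is, and it never grows. In the supremum norm on $Q$, it contains the ball of radius $e_j$ about $f^*_Q$ and lies in a ball of radius $3e_0$. The volumes of these balls have ratio $(3\cdot2^{j\alpha})^D$.

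Consider an update with $\bar x\in Q$ and $y=1$; the case $y=-1$ is symmetric. Let $m=\mathrm{mid}_W(x)>\bar v$ and $\Delta=\mathrm{wid}_W(x)>20e_j$ be the values before the update. After it, every $f\in W$ satisfies $f(\bar x)\le\bar v+2\xi\le m+e_j$. So every remaining $q\in\mathcal K$ has $q(\bar x)\le m+3e_j$.

Before the update, $\mathcal K$ contains some $q_1$ with $q_1(\bar x)\ge m+\Delta/2-2e_j$, and all its members satisfy $q(\bar x)\ge m-\Delta/2-2e_j$. On its subset $\frac34q_1+\frac14\mathcal K$ we therefore have $q(\bar x)\ge m+\Delta/4-2e_j>m+3e_j$. The update removes this subset, which is a fraction $4^{-D}$ of the volume. Hence there are $O(j+1)$ updates with $\bar x\in Q$. ■

The inequality $f(\bar x)\le\bar v+2\xi$ also shows that no example triggers two updates. So the while loop terminates even if some labels are wrong.

### 5.2 One Run in Each Stage Gets Far Enough

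Let $j^*\le J$ be the largest $j$ with $2^{-j\alpha}\ge\varepsilon$. Fix $j\le j^*$, and condition on the earlier stages. Put

$$M=2^{jd},\qquad s=\min\{w,2^{-j\alpha}\},\qquad m=K_j+\lceil M\ell^2/\varepsilon\rceil\asymp M\ell^2/\varepsilon .$$

Consider the run whose parameter satisfies

$$\frac{c_0\varepsilon}{8s}<\tau\le\frac{c_0\varepsilon}{4s}.$$

The hypothesis on $n$ ensures that such a $\tau\in\mathcal T$ exists and that $m\le N$. We show that, if the limit on labels were removed, the first $m$ steps of this run would use at most $n/R$ labels. The actual run then completes these steps.

Let $V_i$ be the version space just before step $i$, and let $\Omega_i=DIS(V_i)\cap S_j^\uparrow$. Step $i$ uses $O(\ell X_i)$ labels, where

$$X_i=\mathbb I[z_i\in\Omega_i,\ t_i\ge\tau]\,\max\{\bar\gamma(z_i),t_i\}^{-2}\in[0,\tau^{-2}].$$

Integrating over $t_i$ shows that the mean of $X_i$, given the past, is at most $2I_i$, where

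$$I_i=\int_{\Omega_i}\frac{dP}{\max\{\bar\gamma,\tau\}}.$$

Since $e^x\le1+2x$ on $[0,1]$, the process $\exp(\tau^2\sum_{i\le k}(X_i-4I_i))$ is a supermartingale. With probability at least $1-\delta/(4R)$,

$$\sum_{i\le m}X_i\le4\sum_{i\le m}I_i+\tau^{-2}\log(4R/\delta).$$

Here $\tau^{-2}\lesssim(w/\varepsilon)^2\le\varepsilon^{-\Lambda}$. It therefore suffices to prove

$$\sum_{i\le m}I_i\lesssim\ell^3\varepsilon^{-\Lambda}, \tag{12}$$

because the first $m$ steps then use $O(\ell^4\varepsilon^{-\Lambda})\le n/R$ labels.

*Case I: $2^{-j\alpha}\le w$.* Now $M=s^{-a}$ and $\varepsilon\le s\le w$. By (11), $P(\Omega_i)\lesssim s$. So

$$\sum_{i\le m}I_i\lesssim\frac{ms}\tau\lesssim\ell^2\,\frac{s^{2-a}}{\varepsilon^2}.$$

The last expression is largest at $s=\varepsilon$ or at $s=w$. These give the first two terms of (5).

*Case II: $2^{-j\alpha}>w$.* Now $1\le M\le w^{-a}$ and $c_0w^{\kappa-1}/8<\tau\le c_0w^{\kappa-1}/4$. Call a pair $(z,t)$ *visible* if $z\in S_j^\uparrow$ and $\tau\le t\le\bar\gamma(z)$. Every visible pair of the run receives its correct label. For $B\subset S_j^\uparrow$, the probability that $(z_i,t_i)$ is visible and $z_i\in B$ equals $\int_B(\bar\gamma-\tau)_+dP$.

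If $f\in V_i$, then by (3) the set $\Gamma(Q,(f-f^*)_Q)$ contains no visible point from before step $i$. We use the $\varepsilon$-net theorem (Blumer et al., 1989): for a class of VC dimension $O(1)$, with probability at least $1-\delta'$, every member missed by $k$ independent points has probability $O(\log(2k/\delta')/k)$. A union bound over $i$ shows that, with probability at least $1-\delta/(4R)$,

$$\int_{\Gamma(Q,(f-f^*)_Q)\cap S_j^\uparrow}(\bar\gamma-\tau)_+\,dP\lesssim\frac\ell i\qquad\text{for all }i\le m,\ f\in V_i\text{ and }Q. \tag{13}$$

Define

$$u=\max\left\{(\varepsilon/M)^{\frac1{\kappa+a}},\ (\varepsilon M^{-\alpha/2})^{\frac1{\kappa+b}}\right\}\in[w,1],\qquad E=\{\bar\gamma\ge c_0u^{\kappa-1}/2\}.$$

On $E$ we have $\bar\gamma-\tau\ge c_0u^{\kappa-1}/4$. By (10), (11) and (13), Lemma 6 applies to $V_i$ and $S_j$ with $r=O(\ell u^{1-\kappa}/i)$. It gives

$$P(\Omega_i)\lesssim u+\frac{\ell u}{i}\left(u^{-\kappa-a}+M^{1-\alpha/2}u^{-\kappa-b}\right)\le u+\frac{2\ell uM}{i\varepsilon}.$$

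Thus $\sum_{i\le m}P(\Omega_i)\lesssim mu$, and the set $E$ contributes $O(mu^{2-\kappa})$ to the sum in (12).

Outside $E$ we use (10). The set $\{\bar\gamma<c_0w^{\kappa-1}/2\}$ contributes at most $2w/\tau\lesssim w^{2-\kappa}$ to each $I_i$. For each $u'\in\{w,2w,4w,\dots\}$ with $u'<u$, the shell $\{u'^{\,\kappa-1}\le2\bar\gamma/c_0<(2u')^{\kappa-1}\}$ contributes $O(u'^{\,2-\kappa})$. There are $O(\ell)$ shells. Altogether,

$$\sum_{i\le m}I_i\lesssim\ell^3\,\frac M\varepsilon\left(u^{2-\kappa}+w^{2-\kappa}\right).$$

Since $M\le w^{-a}$, we have $Mw^{2-\kappa}/\varepsilon\le\varepsilon^{-(2\kappa-2+a)/\kappa}$. If $\kappa\ge2$, then $u^{2-\kappa}\le w^{2-\kappa}$, and (12) follows.

If $\kappa<2$, then $Mu^{2-\kappa}/\varepsilon$ is the maximum of two monomials in $M$. On the real interval $[1,w^{-a}]$ it is therefore largest at an endpoint. At $M=w^{-a}$ we have $M^{-\alpha/2}=w^{d/2}\le w^b$, so $u=w$ and the previous bound applies. At $M=1$ its value is

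$$\max\left\{\varepsilon^{-\frac{2\kappa-2+a}{\kappa+a}},\ \varepsilon^{-\frac{2\kappa-2+b}{\kappa+b}}\right\}\le\varepsilon^{-\Lambda}.$$

This proves (12).

### 5.3 The Excess Error

Keep $j\le j^*$ and the same run. Let $B_j$ be the set of points over $S_j\setminus S_{j+1}$ at which the output differs from $h^*$. With $W$ as at the end of stage $j$,

$$B_j=\{z\in S_j^\uparrow:\ \mathrm{wid}_W(x)>20e_j,\ H_W(z)\ne h^*(z)\}.$$

The while loop has ended, so $B_j$ contains no listed point. In particular it contains no visible point among the first $m$ of the run.

We now use sample compression (Littlestone and Warmuth, 1986). By Lemma 15, $B_j$ is determined by at most $K_j$ of the points drawn in stage $j$, labeled by $h^*$. There are at most $(RN+1)^{K_j}$ choices of their indices. For each fixed choice, at least $m-K_j$ of the first $m$ pairs of the run are independent of the resulting set. By a union bound, with probability at least $1-\delta/(4R)$,

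$$\int_{B_j}(\bar\gamma-\tau)_+\,dP\le\frac{K_j\log(RN+1)+\log(4R/\delta)}{m-K_j}\lesssim\varepsilon .$$

Next, $\bar\gamma\le2(\bar\gamma-\tau)_++2\tau\,\mathbb I[\bar\gamma<2\tau]$. We also have $P(B_j\cap\{\bar\gamma<2\tau\})\lesssim s$. In Case I this holds because, by (11), $B_j$ lies within $O(e_j)$ of the graph of $f^*$. In Case II it follows from (10). Since $\tau s\le\varepsilon$, we conclude that $\int_{B_j}\bar\gamma\,dP\lesssim\varepsilon$.

Over $S_{j^*+1}$, the output is the midpoint classifier of a version space that contains $f^*$ and has width at most $20e_{j^*}\lesssim\varepsilon$. Its errors there have mass $O(\varepsilon)$.

Finally, $\hat h$ is constant on cells, so on pure cells we may replace $\gamma$ by $\bar\gamma$. Hence

$$\mathcal E(\hat h)\le4L\xi+\sum_{j\le j^*}\int_{B_j}\bar\gamma\,dP+O(\varepsilon)\lesssim\varepsilon\log\frac1\varepsilon .$$

The total probability of failure is at most $\delta/8+\delta/8+3(J+1)\delta/(4R)\le\delta$. ■

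## 6. Boundaries That Are Not Graphs

Wang (2011) suggested that results on boundary fragments might extend to intrinsically smooth boundaries. We prove such an extension for boundaries that are graphs at a fixed scale.

Fix a finite partition $G_1,G_2,\dots$ of a bounded region of $\mathbb R^{d+1}$. Fix also finitely many boxes, each equipped with an affine bijection onto $\mathcal X$. Call a classifier *patchwise smooth* if every $G_i$ lies in some box on whose interior the classifier agrees, in the coordinates of the box, with a member of $\mathcal H^\alpha_C$. The learner is not told which box this is.

For example, let the $G_i$ be small grid cubes. Let the boxes be these cubes and their elongations by a factor $O(d)$ along each axis, in both orientations. For suitable $C$, the class then contains all halfspaces. For $\alpha>1$, by the implicit function theorem, it also contains all closed sets that, within a fixed radius of each boundary point, are the region on one side of an $\alpha$th order smooth graph over the tangent plane, with a fixed bound on its norm.

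**Corollary 16** *Let $P$ be supported in $\bigcup_iG_i$, with a density $p$ such that $\tilde p/L\le p\le\tilde p$ for some $\tilde p\in F_L^\beta$ on $\mathbb R^{d+1}$. Then the bound of Theorem 5 holds for the class of patchwise smooth classifiers, and the guarantee of Theorem 8 is attainable for it. The constants depend also on the partition and the boxes.*

**Proof** The proofs above are unchanged if $P$ has mass less than one on $\mathcal X$ and points outside $\mathcal X$ are skipped. So they apply to the restriction of $P$ to each box.

For each box, consider the members of $B(h^*,r)$ that are boundary fragments on it. If there are any, they lie within distance $2r$ of one of them. Apply Theorem 5 around that one, add its distance of at most $r$ from $h^*$, and sum over the boxes. This bounds $\theta$.

For the label complexity, run Algorithm 1 on every box, with a constant fraction of $n$ and of $\delta$. Fix $G_i$, and let $\mathcal E_i$ denote the excess error on $G_i$. The boxes containing $G_i$ supply $O(1)$ candidates. The best of them, $h_0$, has $\mathcal E_i(h_0)\lesssim\varepsilon\log(1/\varepsilon)$.

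For each pair of candidates, request $n'\asymp n$ labels at fresh points of $G_i$ on which they disagree. Skip the pair if $N$ unlabeled points do not supply that many; with high probability their disagreement then has mass $O(\varepsilon)$. By Hoeffding's inequality, all empirical error differences are accurate to within some $\sigma=O(\sqrt{\ell/n})$. Discard every candidate that loses a comparison by more than $\sigma$. Then $h_0$ survives.

Definition 2 implies $P(G_i\cap\{h\ne h^*\})\lesssim\mathcal E_i(h)^{1/\kappa}$ for every $h$. So any survivor $h$ satisfies

$$\mathcal E_i(h)\le\mathcal E_i(h_0)+O(\varepsilon)+O(\sigma)\,\mathcal E_i(h)^{1/\kappa}.$$

Since $n\ge A\ell\varepsilon^{-(2\kappa-2)/\kappa}$, the last term is at most $\frac12\max\{\varepsilon,\mathcal E_i(h)\}$. Hence $\mathcal E_i(h)\lesssim\varepsilon\log(1/\varepsilon)$. Output a survivor on each $G_i$. ■

## 7. Conclusion

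We have determined how the smoothness of the boundary, the smoothness of the density and the noise together govern pool-based active learning. The worst-case disagreement coefficient has order $\varepsilon^{-d/(d+\min\{\alpha,2\beta+2\})}$, and the minimax label complexity is $\tilde\Theta(\varepsilon^{-\Lambda})$. When the noise is low and the boundary is very smooth, the cost of learning is the cost of searching the places where the data thin out.

Several questions remain. We have not optimized the logarithmic factors. Algorithm 1 knows $\alpha$ and $C$, and we make no claim about its running time. Finally, Theorem 8, like (2), assumes that the hypothesis space contains a Bayes classifier. Theorem 5 does not need this assumption, but we do not know the exact effect of $\beta$ on the label complexity without it.
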